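# Nearly minimax tracking of a moving manifold from arbitrary streams with missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how well a moving manifold can be tracked from incomplete vectors when nothing is assumed about where on the manifold the data fall. The stream is any fixed sequence of $T$ vectors in the unit ball of $\mathbb R^D$. The manifold has dimension $d$, bounded curvature and volume, and travels a total Hausdorff distance $V$. Each entry is observed with probability at most $p$; taking $p=1$ allows every pattern of missing entries. Before each vector arrives, the tracker publishes a union of $d$-dimensional affine pieces. For $1\le V\le pT$, we give a tracker whose expected cumulative squared residual on the observed entries is, up to logarithmic factors,
$$V\,(pT/V)^{(d-2)_+/(d+2)},$$
plus a constant multiple of $p$ times the noise energy. The bound does not involve $D$ and needs no training phase or incoherence. A matching lower bound holds for independently sampled entries once $pD$ exceeds a multiple of $d$ plus the logarithm of the number of pieces. The tracker takes exponential time, and for arbitrary patterns polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For independently sampled entries of incoherent vectors with $p^2D$ sufficiently large, a second tracker attains the rate in polynomial time for each fixed $d$.

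## I. Introduction

A standard way to detect an abrupt change in a high-dimensional stream is to track the slowly varying structure of the data and monitor what it fails to explain. Xie, Huang and Willett [1] developed this approach for incomplete vectors near a time-varying manifold. Their algorithm, MOUSSE, maintains a tree of affine pieces and passes its residuals to a sequential test.

The approach depends on the residuals being small while the manifold moves slowly. This is not proved in [1], where the non-convexity of the model is identified as an obstacle. Nor is it evident that any algorithm can keep them small. The position of a sample on the manifold is unknown. The stream may neglect a region, or a set of coordinates, for arbitrarily long. Two samples may have no observed coordinate in common.

We show that these difficulties cost only logarithmic factors in the worst-case residual, although they do have a computational cost.

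### A. Related work

Guarantees for moving *subspaces* are available under piecewise-constant motion with missing entries [2], under persistent excitation [3], and in the form of adaptive regret for complete vectors [4]. For a *static* manifold, optimal estimation rates are known from complete independent samples [5], [6], and regret bounds are known against a fixed principal curve [7]. Nonlinear matrix completion is studied in [8]–[10] for a fixed model, and online algorithms are proposed in [11]. We know of no published minimax rate for tracking a moving curved manifold from an arbitrary incomplete stream.

Our proofs use several known ideas. The multiscale representation is a time-varying version of geometric multi-resolution analysis [12], with coordinates given by barycentric spanners [13]. Its coefficients are learned with a perceptron-type potential [14]. Replacing an erring learner by one copy for each piece of advice it might have received combines weighted majority [15] with a device of Auer and Long [16]. Measuring drift by a variation budget follows [17]. Our efficient algorithm uses the corrected Gram matrices of [18], [19].

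The main new step is to show that a moving manifold can be tracked with only logarithmically many bits of advice per error, on average, whatever the ambient dimension and the missing entries.

### B. Motivating applications

In video and network monitoring, consecutive samples are strongly dependent and some operating states are rare. Entries are lost through occlusions and sensor outages, which are neither uniform nor independent. This motivates a guarantee for individual streams and for general observation patterns.

### C. Contributions and paper organization

We prove (a) an upper bound on the residuals that holds on every time interval, (b) a lower bound that matches it up to logarithms, (c) a polynomial-time version for independently sampled entries of incoherent vectors in high dimension, and (d) a hardness result for arbitrary patterns.

Section II states the problem and Section III gives the algorithms. Section IV applies them to change-point detection. Section V contains the main theorems. Proofs are in the appendices.

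## II. Problem Formulation

Let $1\le d<D$, $\kappa>0$ and $\Lambda\ge1$. A $d$-flat is a $d$-dimensional affine subspace. Let $\mathfrak M(d,\kappa,\Lambda)$ be the class of nonempty compact subsets $\mathcal M$ of the unit ball of $\mathbb R^D$ with two properties.

- **(A1)** For $0<r\le1$, at most $\Lambda r^{-d}$ balls of radius $r$ centered on $\mathcal M$ cover $\mathcal M$.
- **(A2)** For $c\in\mathcal M$ and $r>0$, the points of $\mathcal M$ within $r$ of $c$ lie within $\kappa r^2$ of some $d$-flat.

A closed submanifold of the ball with reach at least $\tau$ belongs to this class, as does any nonempty closed subset of it. One may take $\kappa=1/(2\tau)$, with $\Lambda$ depending only on $d$, $\tau$ and the volume [20], [21].

The *frames* $x_1,x_2,\dots$ form an arbitrary fixed sequence in the unit ball. At time $t$ we see a mask $\Omega_t\subseteq\{1,\dots,D\}$ and $\mathcal P_{\Omega_t}x_t$, where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Masks may be random, but are independent of the tracker's own randomness.

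The masks have *rate at most $p$* if $\mathbb P(i\in\Omega_t)\le p$ for all $i,t$. Any dependence among them is allowed, and every deterministic sequence has rate at most $1$. They are *Bernoulli* if the events $\{i\in\Omega_t\}$ are independent and have probability $p$.

Put $n=d+1$ and
$$Z=\Big\{z\in[-2,2]^n:\ \sum_i z_i=1\Big\}.$$
A *piece* is a set $BZ$ with $B\in\mathbb R^{D\times n}$. It lies in a $d$-flat. Before time $t$, a *tracker* publishes a finite union of pieces $\widehat{\mathcal M}_{t-1}$. Its residual is
$$e_t=\min_{y\in\widehat{\mathcal M}_{t-1}}\|\mathcal P_{\Omega_t}(x_t-y)\|.$$

On an interval $I$ of $T$ time steps, we compare the tracker with any sequence $\mathcal M_t\in\mathfrak M(d,\kappa,\Lambda)$. With $d_H$ the Hausdorff distance, the *variation* and *noise energy* of the sequence are
$$V=\sum_{t,t+1\in I}d_H(\mathcal M_t,\mathcal M_{t+1}),\qquad N=\sum_{t\in I}\nu_t^2,\quad \nu_t=\operatorname{dist}(x_t,\mathcal M_t).$$
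The variation may come from drift or jumps, and the noise may include outliers.

The *scales* are $r_j=2^{-j}$ for $j\ge0$. For a scale $h=r_J$, define
$$\psi(h)=\Big(\sum_{j=0}^J r_j^{\,1-d/2}\Big)^2 .$$
This has order $1$ for $d=1$, order $\log^2(2/h)$ for $d=2$, and order $h^{2-d}$ for $d\ge3$. Unspecified constants $C,c>0$ depend only on $d$ and $\kappa$.

## III. Multiscale Tracking Algorithms

### A. Multiscale model

Fix integers $\ell\ge1$ and $1\le K\le2^\ell$. The *grid* consists of the multiples of $\delta=8^{-\ell}/(2n^3)$ in $[-2,2]$.

A *state* is a forest with levels $0,\dots,\ell$ and at most $K$ nodes per level. At most $K$ nodes are marked *terminal*. Each node carries a coefficient matrix $W\in\mathbb R^{D\times n}$. Each non-root node also carries an $n\times n$ transition matrix $R$ with grid entries.

Consider a terminal node at level $J$, and index its ancestors by level. For $z\in Z$ set
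$$z_J=z,\qquad z_{j-1}=R_jz_j,\qquad Bz=\sum_{j=0}^JW_jz_j. \tag{1}$$
The node contributes the piece $BZ$. The residual of a state is that of the union of its pieces, and is infinite if there are none.

All descendants of a node share its coefficients. A coarse error in a long-unobserved coordinate therefore has to be repaired only once, rather than in every piece.

### B. Updating a state

A state changes by one of three instructions.

1. **Wait.** Do nothing.
2. **Grow.** For a specified $j_0\in\{0,\dots,\ell+1\}$, delete all nodes of level at least $j_0$. Then add a chain of $k\ge1$ nodes, either below a specified node or starting at a new root. The new nodes have $W=0$ and specified transition matrices. The last one is terminal.
3. **Fit.** For a specified terminal node and grid point $z\in Z$, compute (1) and $\rho=\mathcal P_{\Omega_t}(x_t-Bz)$. Update the node and its ancestors by
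$$W_j\leftarrow W_j+\frac{w_j}{4n^2}\,\rho z_j^\top,\qquad w_j=\frac{r_j^{\,1-d/2}}{\sqrt{\psi(r_J)}} .$$

Note that $\sum_jw_j=1$. An instruction that is ill-formed, or would violate the size limits, has no effect.

Define a distribution $\pi$ on instructions by choosing the three types with probabilities $1/2,1/4,1/4$, and then choosing each specified item uniformly from its finite range. Call $\ln(2/\pi(\iota))$ the *cost* of instruction $\iota$. A wait costs $\ln4$, a fit costs at most $C\ell$, and growing $k$ nodes costs at most $C\ell k$.

### C. Tracking with arbitrary masks

The right instruction depends on where the frame lies on the unknown manifold. The algorithm tries all instructions and lets later residuals decide among them.

**Algorithm 1.** For each threshold $\epsilon\in\{2^{-1},\dots,2^{-\ell}\}$, keep a weighted list of states. Initially it contains the empty state with weight one. At time $t$:

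1. Draw one state from each list, with probability proportional to weight. Publish the union of their pieces and the origin.
2. Receive $\Omega_t$ and $\mathcal P_{\Omega_t}x_t$.
3. In the list for $\epsilon$, replace each state whose residual exceeds $\epsilon$ by its successors under all instructions. The successor under $\iota$ receives $\pi(\iota)/2$ times the old weight.

At most $\ell K+1$ pieces are published. The only inputs are $d$, $K$ and $\ell$.

### D. Tracking in polynomial time

We first describe a tracker for complete frames. Its inputs are $d,\kappa,\Lambda$ and a scale $h=r_J$. For $0\le j\le J$ put
$$b_j=(2+256\kappa)r_j^2,\qquad \epsilon_j=(4n+1)b_j,\qquad q_j=1+2d(j+1),\qquad K_j=\lceil\Lambda r_j^{-d}\rceil .$$

**Algorithm 2.** Each level $j$ keeps clusters, each with a center and a list of frames. Its pieces are the sets $[y_1\cdots y_n]Z$, where the $y_i$ belong to one list and may repeat. Publish the origin and the pieces of all levels. If the new frame is farther than $\epsilon_j$ from every piece of level $j$, update that level as follows.

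1. If some center is within $6r_j$, append the frame to the list of one such cluster.
2. Otherwise, open a cluster with the frame as its center and first member. If there are already $2K_j$ clusters, discard them all first.
3. Empty any list that reaches $q_j+1$ frames.

For Bernoulli masks with known $p$, we complete each frame before passing it to Algorithm 2.

**Algorithm 3.** Assign the coordinates independently and uniformly to two groups $H_1,H_2$. At time $t$, do the following for each group $H$.

1. For $s,s'\le t$, form
$$\widehat G_{ss'}=\frac2{p_{ss'}}\sum_{i\in H\cap\Omega_s\cap\Omega_{s'}}x_{s,i}x_{s',i},$$
where $p_{ss}=p$ and $p_{ss'}=p^2$ for $s\ne s'$. Let $\widetilde G$ be a positive semidefinite matrix nearest to $\widehat G$ in the entrywise maximum norm.
2. For each missing coordinate $i\notin H$, let $S_i=\{s<t:i\in\Omega_s\}$. Among vectors $\alpha$ supported on $S_i$ with $\|\alpha\|_1\le2n$, minimize
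$$\widetilde G_{tt}-2\sum_s\alpha_s\widetilde G_{st}+\sum_{s,s'}\alpha_s\alpha_{s'}\widetilde G_{ss'},$$
breaking ties by a rule that does not depend on $i$. Fill in the value $\sum_s\alpha_sx_{s,i}$.

Project the completed vector onto the unit ball, call it $\hat x_t$, and feed it to Algorithm 2.

## IV. Change-point Detection

Run Algorithm 1 and raise an alarm whenever $e_t>\epsilon$, where $\epsilon$ is one of its thresholds.

**Proposition 1.** *Let $K\ge C\Lambda\epsilon^{-d/2}$, and let the masks be any fixed sequence.*

*(a) For every interval $I$ and comparison sequence, the expected number of alarms in $I$ is at most*
$$C\Lambda\ell^3(1+V)\,\epsilon^{-\max\{2,\,1+d/2\}}+C\,\#\{t\in I:\nu_t>\epsilon/8\}.$$

*(b) Suppose the frame at time $t$ is displaced by a vector whose observed entries are independent, uniform on $[-b,b]$, and independent of the past. If $|\Omega_t|\ge2d$ and $b\sqrt{|\Omega_t|}\ge36\epsilon$, an alarm is raised at time $t$ with probability at least $1-(\ell K+1)2^{-|\Omega_t|}$.*

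For example, let $d\ge2$, let the manifold move at speed at most $v$, and let the noise stay below $\epsilon/8$. The long-run false alarm rate is then at most $v\epsilon^{-1-d/2}$, up to constants and logarithms. A randomly oriented jump of observed size a constant times $\epsilon$ is detected at once, from logarithmically many entries. Some assumption on its orientation is needed, since a displaced frame could land on the old manifold.

## V. Performance Analysis

### A. Tracking residuals

**Theorem 1.** *Let the masks have rate at most $p$. For every interval $I$, every comparison sequence in $\mathfrak M(d,\kappa,\Lambda)$, and every scale $h$ with $\Lambda h^{-d}\le K$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t\in I}e_t^2\le Cp\,(N+Th^4)+C\ell^2\Lambda(1+V)\psi(h)+4^{-\ell}T. \tag{2}$$

The bound does not depend on anything that happened before $I$, so it also covers recovery after an abrupt change.

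For $1\le V\le pT$, define
$$\mathcal R=\begin{cases}V,&d\le2,\\ (pT)^{\frac{d-2}{d+2}}\,V^{\frac4{d+2}},&d\ge2.\end{cases}$$
Let $h_*$ be the largest scale not exceeding $(V/pT)^{1/(d+2)}$. Take $K=\lceil\Lambda h_*^{-d}\rceil$ and $\ell=\lceil\log_2(2^{d+1}\Lambda T/V)\rceil$. Then (2) gives
$$\mathbb E\sum_{t\in I}e_t^2\le C\Lambda\ell^2\,\mathcal R+CpN,$$
with $\ell^4$ in place of $\ell^2$ when $d=2$.

### B. Optimality

**Theorem 2.** *Let $\kappa\ge1$, $\Lambda\ge2^d$ and $1\le V\le pT$. Let the masks be Bernoulli with $pD\ge48(d+\log_2K')$. For every tracker that publishes at most $K'$ pieces, there is a noiseless stream with variation at most $V$ and entries bounded by $D^{-1/2}$ on which*
$$\mathbb E\sum_{t\le T}e_t^2\ge c\,\mathcal R .$$
*If $p\le1/2$, every online completion rule has $\mathbb E\sum_{t\le T}\|\hat x_t-x_t\|^2\ge c\,\mathcal R/p$ on some such stream.*

Thus $\mathcal R$ is the minimax rate up to logarithms, and observing a fraction $p$ of the entries acts like shortening the stream to $pT$ frames. The rate changes form at $d=2$. For curves the hardest motion consists of large jumps, while for $d\ge3$ it consists of many small local deformations.

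### C. Missing data

Under Bernoulli masks, the residuals also control the error in the unobserved coordinates.

**Proposition 2.** *Let the masks be Bernoulli and $\|x_t\|_\infty^2\le\mu/D$. Suppose a tracker publishes at most $K'$ pieces. Let $\Delta_t$ be the distance from $x_t$ to the set obtained from $\widehat{\mathcal M}_{t-1}$ by clipping all entries to $[-\sqrt{\mu/D},\sqrt{\mu/D}]$. Then*
$$\mathbb E\Delta_t^2\le\frac8p\,\mathbb Ee_t^2+\frac{C\mu\log(2K'D)}{pD}.$$

When pairs of frames share many observed coordinates, the rate can be attained efficiently.

**Theorem 3.** *Let the masks be Bernoulli, $\|x_t\|_\infty^2\le\mu/D$, and $I=\{1,\dots,T\}$. Put $\lambda=\log_2(2/h)$ and $\gamma=\sqrt{\mu\log(2T)/(p^2D)}$. For fixed $d$, Algorithm 3 runs in time polynomial in $D,T,\Lambda,1/h$ and publishes at most $C\Lambda h^{-d}\lambda^{d+1}$ pieces. For every comparison sequence in $\mathfrak M(d,\kappa,\Lambda)$,*
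$$\mathbb E\sum_{t\le T}\Big(\|\hat x_t-x_t\|^2+\operatorname{dist}^2(x_t,\widehat{\mathcal M}_{t-1})\Big)\le C\lambda^2\Big(N+Th^4+\frac{\Lambda(1+V)\psi(h)}p+T\gamma\Big).$$
*Moreover, $\mathbb E\sum_te_t^2$ is at most $p$ times the right side.*

With $h=h_*$ and $p^2D\ge\mu\log(2T)\,(pT/\mathcal R)^2$, this matches both bounds of Theorem 2 up to logarithms.

### D. Computational complexity

Take $d=\kappa=1$, $V=N=0$ and $h\approx T^{-1/4}$ in Theorem 1. For an absolute constant $A$ and all $\Lambda,T\ge3$, we obtain a tracker with the following property.

> **(P)** Given $\Lambda$ and $T$, it publishes at most $(\Lambda\log T)^AT^{1/4}$ pieces. It has $\mathbb E\sum_{t\le T}e_t^2\le(\Lambda\log T)^A$ for every noiseless stream on a motionless set in $\mathfrak M(1,1,\Lambda)$ and every sequence of masks.

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no constant $A$ for which a randomized tracker running in time polynomial in $D,\Lambda,T$ has property (P).*

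## VI. Conclusions

A moving manifold can be tracked from any bounded stream and any pattern of missing entries, with a cumulative squared residual that does not depend on the ambient dimension and is minimax up to logarithms.

Several limitations remain. The constants may be exponential in $d$, and we have not determined the logarithmic factors. Noise enters through its total energy, so the bounds do not exploit averaging of Gaussian noise. Efficient tracking of arbitrary streams under Bernoulli masks with small $p^2D$ is not settled here. Finally, our results concern the algorithms above and do not establish convergence of MOUSSE itself.

## Appendix A. A multiscale representation of a moving manifold

Fix $I$, a comparison sequence, and $h=r_J$ with $\Lambda h^{-d}\le K$. Then $J\le\ell$. Put $a=1+25\kappa$, and let $u_t$ be a point of $\mathcal M_t$ nearest to $x_t$.

**Epochs.** Let $V_t$ be the variation accumulated in $I$ up to time $t$. A *level-$j$ epoch* is a maximal set of times on which $\lfloor V_t/r_j^2\rfloor$ is constant. Epochs are intervals and are nested across levels. There are at most $1+V/r_j^2$ at level $j$. The sets $\mathcal M_t$ of one such epoch are within Hausdorff distance $r_j^2$ of each other.

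**The reference forest.** For each level-$j$ epoch, cover its first set as in (A1) with radius $r_j$, and make each center a node. Level $j$ then has at most
$$\Lambda(1+V)r_j^{-2-d} \tag{3}$$
nodes in total. Give each node of level $j\ge1$ a parent in the enclosing epoch, at distance at most $r_{j-1}^2+r_{j-1}\le2r_{j-1}$.

Assign time $t$ to a level-$J$ node of its epoch within $2r_J$ of $u_t$, called its *leaf*. The *cell* of a node is the set of $u_t$ whose leaves are that node or its descendants. Discard nodes with empty cells.

**Lemma 1.** *There are grid transition matrices $R$ and coefficient matrices $W^*$ for the reference forest, and grid points $z^{(t)}\in Z$, with the following properties.*

1. *At level $j$, each column of $W^*$ has norm at most $6ar_j^2$.*
2. *The vectors $z_j$ obtained from $z^{(t)}$ by (1), along the ancestors of the leaf of $t$, satisfy $\|z_j\|_1\le2n$.*
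3. *The point $\tilde u_t=\sum_jW_j^*z_j$ satisfies $\|\tilde u_t-u_t\|\le9ah^2$.*

*None of these objects depends on the masks.*

*Proof.* A point in a level-$j$ cell is within $2\sum_{i\ge j}r_i\le4r_j$ of the node's center. It is therefore within $r_j^2$ of a point of the epoch's first set that lies within $5r_j$ of the center. By (A2), the whole cell lies within $ar_j^2$ of a $d$-flat $L_j$. Here and below we index a chain of ancestors by level.

Let $\Pi_j$ be the orthogonal projection onto $L_j$. Let $Q_j$ be the set of points of $L_j$ within $2ar_j^2$ of the cell. It is compact and has nonempty interior in $L_j$.

If $y\in Q_j$ is within $2ar_j^2$ of a cell point $u$, then
$$\|\Pi_{j-1}y-u\|\le\|y-u\|+\|\Pi_{j-1}u-u\|\le6ar_j^2\le2ar_{j-1}^2 .$$
Likewise $\operatorname{dist}(y,L_{j-1})\le\|y-u\|+\operatorname{dist}(u,L_{j-1})$. Hence
$$\Pi_{j-1}Q_j\subseteq Q_{j-1},\qquad \|y-\Pi_{j-1}y\|\le6ar_j^2\quad(y\in Q_j). \tag{4}$$

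Let the columns of $X_j$ be the vertices of a simplex of maximal volume with vertices in $Q_j$. Replacing a vertex by a point multiplies the volume by the absolute value of the corresponding barycentric coordinate. So all points of $Q_j$ have barycentric coordinates in $[-1,1]$.

Let the columns of $\bar R_j$ be the barycentric coordinates, with respect to $X_{j-1}$, of the projections of the columns of $X_j$. By (4), every product $\bar R_{j+1}\cdots\bar R_i$ has entries in $[-1,1]$, because its columns are coordinates of points of $Q_j$. Its operator norm on $\ell_1$ is thus at most $n$. Define
$$W_0^*=X_0,\qquad W_j^*=X_j-X_{j-1}\bar R_j .$$
Property 1 follows from (4) for $j\ge1$, and from $1+2a\le6a$ for $j=0$.

Let $\bar z_J$ be the barycentric coordinates of $\Pi_Ju_t\in Q_J$, and put $\bar z_{j-1}=\bar R_j\bar z_j$. Each $\bar z_j$ lies in $[-1,1]^n$, and the sum telescopes:
$$\sum_jW_j^*\bar z_j=X_J\bar z_J=\Pi_Ju_t .$$

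Round $\bar R_j$ entrywise to a grid matrix $R_j$. Round the first $d$ entries of $\bar z_J$, and adjust the last, to obtain a grid point $z_J=z^{(t)}\in Z$ with $\|z_J-\bar z_J\|_1\le2n\delta$. Then
$$z_j-\bar z_j=\bar R_{j+1}\cdots\bar R_J(z_J-\bar z_J)+\sum_{i=j+1}^J\bar R_{j+1}\cdots\bar R_{i-1}(R_i-\bar R_i)z_i .$$
If $\|z_i\|_1\le2n$ for all $i>j$, this gives
$$\|z_j-\bar z_j\|_1\le2n^3(J+1)\delta\le h^2,$$
and so $\|z_j\|_1\le n+1\le2n$. Downward induction proves property 2. Finally,
$$\|\tilde u_t-u_t\|\le ah^2+\sum_j6ar_j^2h^2\le9ah^2.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

**Lemma 2.** *In the setting of Appendix A, fix the masks and let $\epsilon\le288ah^2$ be a threshold of Algorithm 1. Put $g_t=\|\mathcal P_{\Omega_t}(x_t-\tilde u_t)\|$. Then*
$$\sum_{t\in I}\mathbb P(e_t>\epsilon)\le\frac{C\ell\Lambda(1+V)\psi(h)}{\epsilon^2}+C\,\#\{t\in I:g_t>\epsilon/4\}. \tag{5}$$

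*Proof.* Take any state in the list for $\epsilon$ at the start of $I$. We exhibit a cheap sequence of its successors. Whenever the current state has residual above $\epsilon$, choose the instruction as follows.

- If $g_t>\epsilon/4$, wait.
- Otherwise, if the leaf of $t$ has not yet been installed during $I$, grow. At the first such step, delete everything. At later ones, delete the levels whose epoch has changed since the previous grow. Then install the leaf and its missing ancestors, with the transition matrices of Lemma 1.
- Otherwise, fit at the leaf of $t$ with $z=z^{(t)}$.

Since epochs are nested, the deleted levels have the form $j\ge j_0$. After a grow, all nodes belong to current epochs, so the size limits hold. A reference node is deleted only after its epoch has ended, so it is installed at most once.

By (3), the total cost of growing is at most
$$C\ell\Lambda(1+V)h^{-2-d}\le C\ell\Lambda(1+V)\psi(h)/\epsilon^2,$$
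where we used $h^{2-d}\le\psi(h)$ and $\epsilon\le288ah^2$.

To count the fits, consider from the first deletion onward the potential
$$\Phi=\sum_{\text{nodes present}}\|W-W^*\|_F^2\big/w_{\text{level}} .$$
It starts at zero, and deletions do not increase it. By (3) and Lemma 1, all installations together add at most
$$36na^2\Lambda(1+V)\sum_{j=0}^J\frac{r_j^{2-d}}{w_j}=36na^2\Lambda(1+V)\psi(h).$$

At a fit we have $\|\rho\|>\epsilon\ge4g_t$, because $Bz^{(t)}$ lies in a piece of the state. Also $\sum_jw_j\|z_j\|^2\le4n^2$, and $\rho$ is supported on $\Omega_t$. Expanding the squares, $\Phi$ changes by at most
$$\frac{2\langle\rho,Bz^{(t)}-\tilde u_t\rangle+\|\rho\|^2}{4n^2}\le\frac{2\|\rho\|g_t-\|\rho\|^2}{4n^2}\le-\frac{\epsilon^2}{8n^2}.$$
As $\Phi\ge0$, there are at most $C\Lambda(1+V)\psi(h)/\epsilon^2$ fits. Adding the waits, the total cost is at most a number $\Gamma$ of the same form as the right side of (5), whatever the initial state.

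Let $\varphi_t$ be the fraction of the list's weight on states with residual above $\epsilon$ at time $t$. Then $\mathbb P(e_t>\epsilon)\le\varphi_t$, and step $t$ multiplies the total weight by $1-\varphi_t/2$. Each initial state has a descendant that retains at least a fraction $e^{-\Gamma}$ of its weight. Therefore
$$e^{-\Gamma}\le\prod_{t\in I}(1-\varphi_t/2),$$
and $\sum_t\varphi_t\le2\Gamma$. ∎

*Proof of Theorem 1.* The origin is published, so $e_t\le1$. Summing over the thresholds,
$$e_t^2\le4^{-\ell}+\sum_\epsilon4\epsilon^2\,\mathbf 1\{e_t>\epsilon\}.$$

For $\epsilon<72ah^2$, apply Lemma 2 at scale $h$.

For larger $\epsilon$, apply it at the largest scale $h_\epsilon$ with $72ah_\epsilon^2\le\epsilon$. This is allowed because $h_\epsilon\ge h$ and $\epsilon<288ah_\epsilon^2$. We have $\psi(h_\epsilon)\le\psi(h)$. At this scale $\|\tilde u_t-u_t\|\le\epsilon/8$, so the count in (5) is at most the number of $t$ with
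$$g_t':=\|\mathcal P_{\Omega_t}(x_t-u_t)\|>\epsilon/8 .$$

For any $y\ge0$ we have $\sum_\epsilon\epsilon^2\mathbf 1\{\epsilon<y\}\le\frac43y^2$. There are $\ell$ thresholds. Conditionally on the masks, and with $g_t$ taken at scale $h$, we obtain
$$\mathbb E\sum_te_t^2\le4^{-\ell}T+C\ell^2\Lambda(1+V)\psi(h)+C\sum_t\big(g_t^2+g_t'^2\big).$$
The vectors $x_t-u_t$ and $x_t-\tilde u_t$ do not depend on the masks. Hence $\mathbb Eg_t'^2\le p\nu_t^2$ and $\mathbb Eg_t^2\le p(\nu_t+9ah^2)^2$, which proves (2). ∎

## Appendix C. Proofs of Proposition 1 and Theorem 2

**Lemma 3.** *If $\xi$ is uniform on $[-1,1]^f$ with $f\ge2d$, then $\xi$ lies within $\sqrt f/36$ of a given $d$-flat with probability at most $2^{-f}$.*

*Proof.* The points in question lie in a product of a $d$-ball of radius $\sqrt f$ and an $(f-d)$-ball of radius $\sqrt f/36$. Its volume is at most $36^{-(f-d)}$ times that of an $f$-ball of radius $\sqrt{2f}$. This is at most $6^{-f}(4\pi e)^{f/2}\le1$, while the cube has volume $2^f$. ∎

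*Proof of Proposition 1.* For (a), apply Lemma 2 at the scale $h_\epsilon$ of Appendix B. The assumption on $K$ gives $\Lambda h_\epsilon^{-d}\le K$, and $\psi(h_\epsilon)\le C\ell^2\max\{1,\epsilon^{1-d/2}\}$. For (b), restrict each published piece to $\Omega_t$, apply Lemma 3 after translating and scaling, and take a union bound. ∎

*Proof of Theorem 2.* **The manifolds.** Split the coordinates into blocks of sizes $\lceil D/2\rceil$ and $\lfloor D/2\rfloor$. Embed $\mathbb R^d$ isometrically in the first block by a matrix $U$ whose columns are constant on disjoint supports of size at least $D/(4d)$.

Divide $\Theta=[0,1/(2\sqrt d)]^d$ into $m^d$ equal cubes. In cube $k$ place a rescaled copy $\phi_k$ of a fixed smooth bump. The bump is supported in the cube's interior and has maximum $1$ at its center. Let the $\xi_k$ be independent vectors in the second block, with independent entries uniform on $[-D^{-1/2},D^{-1/2}]$. Put $\eta=c_0m^{-2}$ and
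$$\mathcal M=\Big\{\Big(U\theta,\ \eta\sum_k\phi_k(\theta)\xi_k\Big):\theta\in\Theta\Big\}.$$

Choose $c_0=c_0(d)\le1/8$ so that the second component has first and second derivatives of norm at most $1$. Taylor's formula gives (A2) with $\kappa=1$. Dividing $\Theta$ into $\lceil1/r\rceil^d$ cubes gives (A1) with $\Lambda=2^d$. All entries are bounded by $D^{-1/2}$, and any two such manifolds are within Hausdorff distance $2\eta$.

**The stream.** Let $q=\max\{1,\lfloor1/(2p)\rfloor\}$, so that $pq\ge1/4$ and $(1-p)^{q-1}\ge1/2$. In each round, redraw all the $\xi_k$ and present the top of each bump $q$ times. Stop after $T'\le T$ frames, and repeat the last frame thereafter. The variation is at most
$$2\eta\,\frac{T'}{m^dq}\le pT'm^{-d-2}. \tag{6}$$

**The cost of a frame.** Consider one of the first $T'$ frames, showing bump $k$. Let $F$ be the set of second-block coordinates observed now but at no earlier showing of this bump in this round. Then $|F|$ is binomial with mean at least $pD/6$. By the Chernoff bound, $|F|\ge pD/12$ with probability at least $1/2$. In that case $|F|\ge2d$ and $K'2^{-|F|}\le1/2$.

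Given the masks and the published pieces, the entries of $\xi_k$ on $F$ are still independent and uniform. Lemma 3 shows that, with probability at least $1/4$ overall,
$$e_t^2\ge\frac{\eta^2|F|}{36^2D}\ge cp\,m^{-4}.$$
Hence $\mathbb E\sum_te_t^2\ge cpT'm^{-4}$.

If $p\le1/2$, each entry of $\xi_k$ is unobserved up to and including the current frame with probability at least $(1-p)^q\ge1/2$. Such an entry has conditional variance $1/(3D)$. So any completion rule has total expected squared error at least $cT'm^{-4}$.

**Parameters.** For $d\ge2$ take $T'=T$ and $m=\lceil(pT/V)^{1/(d+2)}\rceil$. For $d=1$ take $T'=\lfloor V/p\rfloor$ and $m=1$. In both cases (6) is at most $V$, and $pT'm^{-4}\ge c\mathcal R$. The bounds hold on average over the $\xi_k$, and hence for some fixed stream. ∎

## Appendix D. Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Condition on the past and put $\beta=\sqrt{\mu/D}$. Clipping does not increase the residual.

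Clipping is affine on each cell of an arrangement of $2D$ hyperplanes. The clipped set is therefore a union of at most $K'(2D+1)^d$ convex sets, each of dimension at most $d$ and diameter at most $2\beta\sqrt D$. It contains a $\beta$-net of size at most $(2K'D)^C$.

For a net point $y$, the quantity $\|\mathcal P_{\Omega_t}(x_t-y)\|^2$ is a sum of independent terms in $[0,4\beta^2]$, with mean at least $p\Delta_t^2$. It is below $p\Delta_t^2/2$ with probability at most $\exp(-p\Delta_t^2/(32\beta^2))$.

If $p\Delta_t^2\ge C\beta^2\log(2K'D)$, a union bound gives
$$e_t\ge\sqrt{p/2}\,\Delta_t-\beta\ge\sqrt p\,\Delta_t/2$$
with probability at least $1/2$. The conditional mean of $e_t^2$ is then at least $p\Delta_t^2/8$. Otherwise $\Delta_t^2$ is bounded by the second term of the claim. ∎

**Lemma 4.** *On any complete stream of $T$ frames in the unit ball, and for any comparison sequence, Algorithm 2 satisfies*
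$$\sum_t\operatorname{dist}^2(x_t,\widehat{\mathcal M}_{t-1})\le CTh^4+C\lambda\big(N+\Lambda(1+V)\psi(h)\big).$$

*Proof.* Fix a level $j$, write $r=r_j$ and $b=b_j$, and use the epochs of Appendix A. There are $E\le V/r^2$ epoch changes. Call a frame *clean* if $\nu_t\le r^2$, and let $O$ be the number of other frames. A clean frame is within $2r^2$ of the first set of its epoch.

*A list of clean frames from one epoch has at most $q_j$ members.* Its frames are within $12r$ of each other, so their nearest points on the epoch's first set are within $16r$ of each other. By (A2), the frames lie within $b$ of a $d$-flat.

Project them onto this flat. Add $d$ auxiliary points, obtained by moving the first projection a distance $b$ in orthogonal directions within the flat. Follow the largest volume of a simplex on these points as frames are appended. It starts at $b^d/d!$ and never exceeds $(4+2b)^d/d!$.

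Each vertex is within $2b$ of a stored frame. Suppose a new projection had barycentric coordinates in $Z$ with respect to a largest simplex. Then the new frame would be within $b+2n\cdot2b=\epsilon_j$ of a piece, and would not be appended. So each appended frame after the first at least doubles the volume. Since $(4+2b)/b\le4/r^2$, there are at most $2d(j+1)$ doublings, as claimed.

*Counting lists.* Regard a list as new each time it is emptied. A list that fills up contains an unclean frame or spans an epoch change. At most $2K_j$ lists span any one change, so at most $O+2K_jE$ lists fill up.

Coexisting centers are more than $6r$ apart, and a clean center is within $3r$ of a center of its epoch's cover. So at most $K_j$ coexisting centers are clean and come from one epoch. Each discard therefore accounts for an epoch change or for $K_j$ unclean frames. It follows that at most $2K_j(1+E+O/K_j)$ clusters are opened.

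Each list receives at most $q_j+1\le C\lambda$ frames. The number of frames farther than $\epsilon_j$ from the estimate is thus at most
$$C\lambda\big(\Lambda(1+V)r_j^{-2-d}+\#\{t:\nu_t>r_j^2\}\big).$$
All distances are at most $1\le\epsilon_0$, and $\epsilon_{j-1}^2\le Cr_j^4$. Multiply the count by $\epsilon_{j-1}^2$, sum over $1\le j\le J$, and add $T\epsilon_J^2$. The lemma follows from $\sum_jr_j^{2-d}\le\psi(h)$ and $\sum_jr_j^4\mathbf 1\{\nu_t>r_j^2\}\le2\nu_t^2$. ∎

*Proof of Theorem 3.* **A subsampled stream.** For $S\subseteq\{1,\dots,T\}$ define
$$\sigma_t(S)=\min_{\|\alpha\|_1\le2n}\Big\|x_t-\sum_{s\in S,\,s<t}\alpha_sx_s\Big\|.$$
If Algorithm 2 is run on the complete frames indexed by $S$, every point it publishes is such a combination. The variation of this substream is at most $V$. So Lemma 4 bounds $\sum_{t\in S}\sigma_t(S)^2$.

Now let $S$ contain each time independently with probability $p$. The event $\{t\in S\}$ is independent of $\sigma_t(S)$, so
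$$\sum_t\mathbb E\sigma_t(S)^2=\frac1p\,\mathbb E\sum_{t\in S}\sigma_t(S)^2\le CTh^4+C\lambda\Big(N+\frac{\Lambda(1+V)\psi(h)}p\Big). \tag{7}$$

**The Gram matrix.** We may assume $\gamma\le1$, since otherwise the bound is trivial. Fix a group $H$. Each $\widehat G_{ss'}$ is a sum of independent terms and has mean $G_{ss'}=\langle x_s,x_{s'}\rangle$. The magnitude of each term and the total variance are both at most $2\mu/(p^2D)$.

By Bernstein's inequality and a union bound, $\zeta=\max_{s,s'\le T}|\widehat G_{ss'}-G_{ss'}|$ satisfies $\mathbb E\zeta\le C\gamma$. As $G$ is positive semidefinite, $\widetilde G$ is entrywise within $2\zeta$ of $G$. The minimizer $\alpha(S)$ for the support $S\cap[1,t-1]$ therefore satisfies
$$\Big\|x_t-\sum_s\alpha_s(S)x_s\Big\|^2\le\sigma_t(S)^2+C\zeta .$$

**Completion.** Condition on the groups and on the masks within $H$. This fixes $\widetilde G$ and the map $S\mapsto\alpha(S)$. Each $S_i$ with $i\notin H$ is still distributed as $S\cap[1,t-1]$. The conditional expected squared error outside $H$ is thus at most
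$$\sum_{i\notin H}\mathbb E_S\Big(x_{t,i}-\sum_s\alpha_s(S)x_{s,i}\Big)^2\le\mathbb E_S\,\sigma_t(S)^2+C\zeta .$$
Projection onto the unit ball does not increase the error. Summing over both groups and all times, $\mathbb E\sum_t\|\hat x_t-x_t\|^2$ is at most twice the right side of (7), plus $CT\gamma$.

**Tracking.** The completed stream has noise energy at most $2N+2\sum_t\|\hat x_t-x_t\|^2$. Applying Lemma 4 to it and using the triangle inequality gives the stated bound. Since $\Omega_t$ is independent of $\widehat{\mathcal M}_{t-1}$,
$$\mathbb Ee_t^2\le p\,\mathbb E\operatorname{dist}^2(x_t,\widehat{\mathcal M}_{t-1}).$$

The number of pieces is at most $1+\sum_j2K_jq_j^n\le C\Lambda h^{-d}\lambda^{d+1}$. The computation consists of polynomially many convex quadratic and semidefinite programs of polynomial size. Solving the programs in Algorithm 3 to accuracy $1/T$ changes the bound only by a constant factor. ∎

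## Appendix E. Proof of Theorem 4

We use the following result [22], [23]: for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $m$-vertex graph within a factor $m^{1-\eta}$. The encoding of a graph by partially observed vectors goes back to [24].

Suppose a polynomial-time tracker has property (P), with $A\ge1$. Put $\eta=1/(8A)$. Given a graph on $m$ vertices, with $m$ large, set $D=2m$, $\Lambda=\lceil m^\eta\rceil$ and $T=m^2$. Choose a rational $b\in[1/(2\sqrt m),1/\sqrt{2m}]$. Represent vertex $i$ by the observation that has value $b$ at coordinate $i$, has value $0$ at the neighbors of $i$, and is missing elsewhere.

Suppose the chromatic number is at most $m^\eta$. For each color $k$, take $b$ times the indicator of its color class and put $1/\sqrt2$ in coordinate $m+k$. These points lie in the unit ball and are at mutual distance at least $1$, so they form a set in $\mathfrak M(1,1,\Lambda)$. Each vertex observation is a masked copy of the point for its color.

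Feed the tracker $T$ independent, uniformly chosen vertices from those not yet colored, and take its estimate at a uniformly random time. The mean squared residual is at most $(\Lambda\log T)^A/m^2=o(b^2)$. With probability at least $1/2$, at least half of the uncolored vertices therefore have residual at most $b/3$. Assign each such vertex to a piece that achieves this.

The vertices assigned to one piece induce a bipartite graph. To see this, parametrize the piece affinely as $y(s)$, and let $s_i$ be a parameter at which vertex $i$ is fitted. If $i$ and $i'$ are adjacent, then
$$y_i(s_i)\ge2b/3>b/3\ge y_i(s_{i'}).$$
So the slope of $y_i$ has the sign of $s_i-s_{i'}$. By symmetry, the slope of $y_{i'}$ has the opposite sign.

Two new colors per piece thus color all assigned vertices. After $O(\log m)$ repetitions the whole graph is colored with high probability, using $m^{5/8}(\log m)^{O(1)}\le m^{3/4}$ colors.

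If the procedure fails to produce a proper coloring with at most $m^{3/4}$ colors, output the coloring with $m$ colors. This is within a factor $m^{1-\eta}$ of optimal whenever the chromatic number exceeds $m^\eta$. We have obtained a randomized polynomial-time $m^{1-\eta}$-approximation, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
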